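# Collapse and Correction of Importance Sampling in Gradient-Based Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance Sampling (IS) estimators are designed to be differentiable so that a policy can be learned from them by gradient ascent. We ask how far from the behavioral policy this ascent can be trusted. For Gaussian policies with $d$ parameters and $n$ samples, we prove that vanilla and self-normalized IS follow the true gradient flow up to distance $\sqrt{2\log n}-\sqrt{2\log d}$ and then collapse onto a few samples. The cause is explicit: the ascent applies to each rewarded sample a form of the harmonic correction of Metelli, Russo and Restelli with a *negative* parameter, and runs into its pole. We then prove that every power-mean correction with negative exponent extends the distance to $\sqrt{2\log n-2\log d}$. This holds even for a correction parameter as small as $n^{-100}$, for which the objective is grossly inaccurate elsewhere in the trust region. Finally, we show that no algorithm can go farther.

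## 1 Introduction

In *off-policy learning*, one improves a policy using data logged by another. A standard recipe estimates the value of every candidate by *importance sampling* (IS) and climbs the estimate until a divergence budget is spent. Because importance weights are heavy-tailed, Metelli, Russo and Restelli [1] proposed to replace each weight by a power mean of the weight and 1. They proved that the harmonic member of this family is subgaussian for a fixed target, and they argued that its differentiability makes it suitable for learning.

Gradient ascent, however, does not visit fixed targets. Each iterate is computed from the same samples that are used to evaluate it. This raises a question that concentration bounds leave open: *up to what divergence does ascent on the estimate behave like ascent on the true value, and how much correction is needed to get there?*

We answer it for Gaussian policies in high dimension. After fixing the setting (Section 2), we locate the radius at which vanilla and self-normalized IS break down, and we describe the evolution of every weight up to that moment (Section 3). The failure has probability tending to one, and it occurs while the IS gradient along the true path is still accurate. We then show that an extremely faint power-mean correction removes it (Section 4), and that the resulting radius is optimal (Section 5). To leading order in the exponent, spending a Kullback–Leibler budget $k$ takes $d\,e^{k}e^{2\sqrt{k\log d}}$ samples without correction and $d\,e^k$ with it. Earlier work is reviewed in Section 6, and all proofs are in Appendix A.

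## 2 Preliminaries

**Gaussian Policies** The behavioral distribution is $Q=\mathcal N(0,I_d)$ and the targets are $P_\theta=\mathcal N(\theta,I_d)$, as in parameter-based policy search [3]. The importance weight is $\omega_\theta(y)=\exp(\theta\cdot y-|\theta|^2/2)$, and

$$\mathrm{KL}(P_\theta\|Q)=|\theta|^2/2,\qquad I_\alpha(P_\theta\|Q):=\mathbb E_Q[\omega_\theta^\alpha]=e^{\alpha(\alpha-1)|\theta|^2/2}.$$

We observe $n$ i.i.d. pairs $(y_i,r_i)$ with $y_i\sim Q$, $r_i\in[-1,1]$ and $\mathbb E[r_i|y_i]=f(y_i)$. The value of a target is $\mu(\theta)=\mathbb E_{P_\theta}[f]$.

**Estimators** The power-mean estimator of [1] is

$$\widehat\mu_{\lambda,s}(\theta)=\frac1n\sum_{i\in[n]}\big((1-\lambda)\,\omega_\theta(y_i)^s+\lambda\big)^{1/s}r_i .$$

For $s<0$ its weights are at most $\lambda^{1/s}$. The case $s=-1$ is the *harmonic* correction $\omega/(1-\lambda+\lambda\omega)$, and $\lambda=0$ is vanilla IS, denoted by $\widehat\mu$. For binary rewards, let $N_k(\theta)=\frac1n\sum_{i:r_i=k}\omega_\theta(y_i)$. The self-normalized (SN) estimator is then $N_1/(N_0+N_1)$.

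**Asymptotics** We let $n\to\infty$. The dimension, the reward law, $\lambda$ and all radii may depend on $n$. Put $\nu=n/d$. Throughout, for a fixed $\kappa>1$,

$$n\le d^\kappa,\qquad \log\nu/\log\log n\to\infty,$$

and radii are $O(\sqrt{\log n})$. We write $X\lessapprox X'$ for $X\le\nu^{o(1)}X'$, where the $o(1)$ is deterministic and uniform in all indices and times. In particular, every power of $\log n$ is $\lessapprox1$. "W.h.p." means with probability tending to one, and $c>0$ denotes constants independent of $n$.

**Gradient Flows** The *ideal flow* solves $\dot{\bar\theta}_t=\nabla\mu(\bar\theta_t)$ with $\bar\theta_0=0$. The flow $\theta_t$ of an estimator is defined in the same way from its gradient. For SN we use $\dot\theta=N_0\nabla N_1-N_1\nabla N_0$, which traces the same curve as its gradient flow. Let $T(R)$ be the first time at which $|\bar\theta_t|=R$.

**Definition 2.1.** *The problem is* regular up to $R$ *if $T(R)\lessapprox1$ and $\exp\int_0^{T(R)}\|\nabla^2\mu(\bar\theta_t)\|\,\mathrm dt\lessapprox1$.*

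This excludes ideal flows that are extremely slow or unstable. The Hessian is always bounded, so it holds for every reward with $T(R)=o(\log\nu)$. It also holds if $f(y)=H(y/R)$, where $H$ has bounded Hessian, and $T(R)=O(R^2)$. The two radii of interest are

$$R_{\rm IS}=\sqrt{2\log n}-\sqrt{2\log d},\qquad R_*=\sqrt{2\log n-2\log d}.$$

## 3 Collapse of Vanilla and Self-Normalized Importance Sampling

Fix $\gamma>0$. We consider two cases.

- **(IS)** The estimator is vanilla IS, and $\mathbb P(r\ge\gamma\,|\,y)\ge\gamma$ for every $y$.
- **(SN)** The estimator is self-normalized, $r\in\{0,1\}$, and $\gamma\le f\le1-\gamma$.

The first case allows rewards of both signs, such as noisy rewards from which a baseline has been subtracted.

**Theorem 3.1.** *Fix $\epsilon\in(0,1)$ and assume (IS) or (SN).*

*(i) If $R\le(1-\epsilon)R_{\rm IS}$ and the problem is regular up to $R$, then w.h.p. $|\theta_t-\bar\theta_t|\le\nu^{-c}$ for all $t\le T(R)$.*

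*(ii) If $R\ge(1+\epsilon)R_{\rm IS}$ and the problem is regular up to $(1+\epsilon)R_{\rm IS}$, then w.h.p. there is a time*

$$T\big((1-\epsilon)R_{\rm IS}\big)<\tau<T\big((1+\epsilon)R_{\rm IS}\big)$$

*such that $|\theta_t-\bar\theta_t|\le\nu^{-c}$ for $t\le\tau$. The flow then reaches the sphere of radius $R$, and its first point $\widehat\theta$ on this sphere satisfies*

$$|\mu(\widehat\theta)-\mu(\bar\theta_\tau)|\le\nu^{-c}.$$

*The estimated value at $\widehat\theta$ is at least $e^{(\log n)^2/3}$ in case (IS), and at least $1-1/n$ in case (SN).*

Thus all of the budget beyond $R_{\rm IS}$ is spent with no true improvement. The point $\widehat\theta$ depends only on the curve traced by the flow, so normalizing the gradient or clipping its norm does not help. The next result identifies the mechanism.

**Theorem 3.2.** *In case (IS) of Theorem 3.1(ii), w.h.p., for all $i\in[n]$ and $t\le\tau$,*

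$$\omega_{\theta_t}(y_i)=\frac{\widetilde\omega_i(t)}{1-\dfrac dn\,r_i\displaystyle\int_0^t\widetilde\omega_i(u)\,\mathrm du},\qquad\text{where}\quad\left|\frac{\widetilde\omega_i(t)}{\omega_{\bar\theta_t}(y_i)}-1\right|\le\nu^{-c}.\tag{1}$$

*At time $\tau$, one of the denominators is at most $e^{-(\log n)^2/2}$. Nevertheless, $|\nabla\widehat\mu(\bar\theta_t)-\nabla\mu(\bar\theta_t)|\le\nu^{-c}$ for all $t\le\tau$.*

If $\widetilde\omega_i$ is a constant $\omega$, Equation (1) reads $\omega/(1+\lambda_i\omega)$ with $\lambda_i=-r_i\,t\,d/n$. Up to a factor $1+o(1)$, this is the harmonic correction. Each sample pulls the policy towards itself, which changes its own log-weight at rate $r_i\omega\, d/n$. A negative reward gives $\lambda_i>0$, and the ascent damps the weight. A positive reward gives $\lambda_i<0$, and the weight has a pole. The radius $R_{\rm IS}$ is where the largest weight reaches the order $n/d$. The last claim of the theorem shows that the failure is due to this feedback alone, since the estimated gradient along the ideal path is still correct.

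## 4 Learning with a Faint Power-Mean Correction

Equation (1) suggests capping the weights below $n/d$. It turns out that the cap can be vastly higher.

**Theorem 4.1.** *Fix $s<0$ and $\epsilon\in(0,1)$. Let the problem be regular up to $R$, and let $\lambda\in(0,1)$ satisfy*

$$\log\frac1\lambda\lessapprox1,\qquad e^{R^2/2}\le\nu^{-\epsilon}\min\{\nu,\lambda^{1/s}\}.$$

*Then w.h.p. the flow of $\widehat\mu_{\lambda,s}$ satisfies $|\theta_t-\bar\theta_t|\le\nu^{-c}$ for all $t\le T(R)$. If $r\le0$ almost surely, the same holds for vanilla IS whenever $e^{R^2/2}\le\nu^{1-\epsilon}$.*

For the harmonic correction, every $\lambda\in[n^{-100},d/n]$ therefore reaches every radius $R\le(1-\epsilon)R_*$. So does the choice $\lambda_2^*=\sqrt{2\log(1/\delta)/(3I_2n)}$ of [1], with $\delta$ fixed and $I_2=e^{R^2}$.

Uniform convergence cannot explain this. Take $s=-1$, $\lambda=n^{-100}$, $R\ge1$ and binary rewards. At the point $Ry_i/|y_i|$, for any $i$ with $r_i=1$, the estimated value is at least of order $n^{99}$. The feedback of Section 3 is also still present. However, a sample that inflates its own weight now saturates after moving the policy by roughly $\log(1/\lambda)/\sqrt d$, and then stops contributing to the gradient. The proof shows that these displacements neither add up to a visible error nor set off a chain reaction.

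**Example** Let $n=d^2$ and $R=\sqrt{\log d}$, with binary rewards of mean $f(y)=\frac12+\frac14\tanh(e_1\cdot y/R)$. On the whole ball $I_2/n\le1/d$, so every fixed target is easy to evaluate. Vanilla IS and SN both return a policy whose value tends in probability to $\frac12+\frac14\tanh(2-\sqrt2)\simeq0.632$. The harmonic correction with $\lambda=n^{-100}$ attains the optimum $\frac12+\frac14\tanh1\simeq0.690$.

## 5 Optimality of the Corrected Radius

**Theorem 5.1.** *Fix $\epsilon>0$ and let $R\ge(1+\epsilon)R_*$. Consider any rule, possibly randomized, that returns $\widehat\theta$ with $|\widehat\theta|\le R$. There is a problem with binary rewards and $\frac14\le f\le\frac34$, regular up to $R$, on which w.h.p.*

$$|\widehat\theta-\bar\theta_{T(R)}|\ge cR\qquad\text{and}\qquad\max_{|\theta|\le R}\mu(\theta)-\mu(\widehat\theta)\ge c.$$

When $n=d^\kappa$, uncorrected ascent can thus use the fraction $R_{\rm IS}^2/R_*^2=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ of the largest usable KL budget. This is about 17% for $n=d^2$, and it tends to zero when $n=d^{1+o(1)}$.

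## 6 Related Works

The power-mean correction and the anticoncentration of vanilla IS are due to [1]. The journal version [2] adds a minimax bound and anticoncentration for SN. These bounds concern a fixed target, and they separate the estimators through their dependence on a small failure probability. Chatterjee and Diaconis [4] showed that evaluating one target takes about $e^{\rm KL}$ samples.

For learning, Cortes, Mansour and Mohri [5] give uniform bounds in terms of $I_2$ for nonnegative losses. Later work derives pessimistic bounds for smoothed weights [6, 7, 8]. These control all policies in a class at once, so they cannot certify an objective as inaccurate as the one in Section 4. Swaminathan and Joachims [9] identified *propensity overfitting*, noted its dependence on the sign of the loss, and proposed SN as a remedy. Theorem 3.1 locates the onset of overfitting under gradient ascent and shows that, in our model, SN does not delay it. Huo et al. [10] study a different feedback loop, caused by reusing a negative sample in log-likelihood updates.

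The closest result is by Beh, Morio and Simatos [11]. They prove that a covariance matrix estimated by IS is accurate if $\frac dn\max_i\omega(y_i)\to0$, and inaccurate if this quantity diverges. The same quantity governs our threshold. Their weights come from a fixed pair of distributions, whereas ours are created by the optimizer. To our knowledge, the dynamical threshold, Equation (1) and the sufficiency of a faint correction are new.

Among our tools, leave-one-out trajectories follow [12], and self-interaction terms are familiar from dynamical mean-field theory [13]. Lemma A.3 is a routine uniform bound in the style of [14]. The dyadic step in Appendix A.3 is the Rademacher–Menshov argument for triangular truncation [15].

| Task | Critical radius | Samples for KL budget $k$ |
|---|---|---|
| Evaluating one target [4] | $\sqrt{2\log n}$ | $e^k$ |
| Ascent on IS or SN (Theorem 3.1) | $\sqrt{2\log n}-\sqrt{2\log d}$ | $d\,e^ke^{2\sqrt{k\log d}}$ |
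| Ascent on the power mean (Theorem 4.1) | $\sqrt{2\log n-2\log d}$ | $d\,e^k$ |
| Limit for any rule (Theorem 5.1) | $\sqrt{2\log n-2\log d}$ | $d\,e^k$ |

Table 1: Thresholds to leading order.

## 7 Discussion and Conclusions

In evaluation, a weight correction trades bias for lighter tails, and its parameter must be calibrated. In gradient-based learning it has a second role, which is to stop a feedback loop, and for this role its parameter hardly matters. Our results are asymptotic and concern Gaussian policies with fixed covariance and regular ideal flows. For SN they require binary rewards. They are also stated in continuous time, and we do not quantify how small the steps must be when $\lambda$ is tiny. That trade-off, and the case of learned covariances, remain open.

# Appendix

# A Proofs and Derivations

Write $L=\log n$ and $D=\log\nu$. The letter $K$ denotes constants, and inequalities are asserted for large $n$. The matrix $Y$ has columns $y_i$, and $Y_W$ has the columns indexed by $W$. We put $\omega_i(t)=e^{\ell_i(t)}=\omega_{\theta_t}(y_i)$, and use bars for the same quantities along the ideal flow. For fixed data all gradient fields are smooth and bounded, so the flows exist for all time. Fix a smooth nonincreasing $\chi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$.

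We use four standard facts [16, 17, 18].

- *Gaussian concentration.* A $\sigma$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\sigma x$ with probability at most $2e^{-x^2/2}$. So does the supremum of a bounded centered Gaussian process with variances at most $\sigma^2$.
- *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(Z_a-Z_b)^2\le\mathbb E(Z'_a-Z'_b)^2$ for all $a,b$, then $\mathbb E\sup Z\le\mathbb E\sup Z'$.
- *Singular values.* For $m\le d$, those of a $d\times m$ standard Gaussian matrix lie within $\sqrt m+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$.
- *Bernstein.* If $\mathbb E|X|^p\le\frac{p!}2vb^{p-2}$ for all integers $p\ge2$, then the mean of $n$ copies is within $\sqrt{2vx/n}+bx/n$ of $\mathbb EX$ with probability at least $1-2e^{-x}$.

## A.1 Auxiliary Results

In this subsection the problem is regular up to $\rho$, and $T=T(\rho)$.

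**Lemma A.1.** *Everywhere, $\|\nabla^k\mu\|\le\sqrt{k!}$ for $k\le3$, and $\|\nabla^2\mu\|_F\le\sqrt2$.*

*Proof.* Let $Z\sim Q$. For a unit vector $v$ we have $\partial_v^k\mu(\theta)=\mathbb E[f(\theta+Z)\mathrm{He}_k(v\cdot Z)]$, where $\mathrm{He}_k$ is the Hermite polynomial. For symmetric $A$ we have $\langle A,\nabla^2\mu(\theta)\rangle=\mathbb E[f(\theta+Z)(Z^\top AZ-\operatorname{tr}A)]$. Apply Cauchy–Schwarz. ∎

**Lemma A.2.** *Each of the following holds w.h.p.*

*(a) For all $W\subseteq[n]$ with $|W|\le d/L$, $\|Y_W^\top Y_W-dI\|\le K\sqrt{d|W|L}$. In particular, $y_i\cdot y_j=d\,\mathbb 1_{i=j}+O(\sqrt{dL})$ and $|y_i|\le2\sqrt d$.*

*(b) For all $i$ and $t\le T$, $|\bar\ell_i|\le KL$ and $|\dot{\bar\ell}_i|+|\nabla^2\mu(\bar\theta_t)y_i|\le K\sqrt L$.*

*(c) For given deterministic $x>0$ and $\alpha\ge1$,*

$$\#\{i:\max_{t\le T}\bar\omega_i(t)\ge x\}\lessapprox n(x/2)^{-\alpha}e^{\alpha(\alpha-1)\rho^2/2}.$$

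*Proof.* For (a), use the singular value bound with $x=\sqrt{6|W|L}$ and a union bound.

For (b), note that $\dot{\bar\ell}_i=(y_i-\bar\theta_t)\cdot\nabla\mu(\bar\theta_t)$. Apply Gaussian concentration and Lemma A.1 on a time grid of mesh $1/n$, and interpolate.

For (c), by (b) each counted index has $\bar\omega_i\ge x/2$ somewhere on a grid of mesh $1/L$. This grid has $\lessapprox1$ points. At each of them the probability is at most $(x/2)^{-\alpha}I_\alpha(P_{\bar\theta_t}\|Q)$. Conclude by Markov's inequality, at the cost of a factor $L$. ∎

**Lemma A.3.** *Fix $a\in(0,1)$ and $a'>0$, and suppose $\rho^2/2\le D$. Let $\varphi$ be a smooth function with*

$$|\varphi^{(k)}(\ell)|\le K\min\{e^\ell,\nu^{1-a}\}\quad(0\le k\le3,\ \ell\in\mathbb R),$$

$$|\varphi^{(k)}(\ell)-e^\ell|\le\nu^{-a'}e^\ell\quad(0\le k\le2,\ \ell\le\rho^2/2+aD).$$

*Let $F(\theta)=\frac1n\sum_ir_i\varphi(\log\omega_\theta(y_i))$. Then w.h.p. $\|\nabla^kF-\nabla^k\mu\|\le\nu^{-c}$ on $\{|\theta|\le\rho+1\}$, for $k=0,1,2$.*

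*Proof.* Fix $\theta$ and a unit vector $v$, and put $z=v\cdot(y-\theta)$. A summand $X$ of $\partial_v^kF$ is $r\varphi$, $r\varphi'z$ or $r(\varphi''z^2-\varphi')$. Under $P_\theta$, the variable $z$ is standard normal and $\log\omega_\theta\sim\mathcal N(|\theta|^2/2,|\theta|^2)$. Hence

$$P_\theta(\log\omega_\theta>\rho^2/2+aD)\le\nu^{-a^2/24}.$$

A change of measure and Cauchy–Schwarz give $|\mathbb EX-\partial_v^k\mu|\le K(\nu^{-a'}+\nu^{-a^2/48})$.

The same change of measure gives $\mathbb E|X|^p\le p!\,K^p\nu^{(1-a)(p-1)}$. Take an $n^{-3}$-net of pairs $(\theta,v)$, of size $e^{O(dL)}$. Bernstein's inequality with $x=KdL$ bounds all deviations on the net by $K\sqrt{L\nu^{-a}}$. When $\max_i|y_i|\le2\sqrt d$, the functions involved are $Kn^{3/2}$-Lipschitz in $(\theta,v)$, so the bound extends beyond the net. ∎

Let $\xi=\nu^{-b}$ for a fixed $b\in(0,\frac1{10\kappa}]$, so that $\xi\ge d^{-0.1}$. Call a smooth bounded field $U$, with Jacobian $\nabla U$, *accurate* if

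$$|U-\nabla\mu|\le\xi\quad\text{and}\quad\|\nabla U-\nabla^2\mu\|\le\xi\qquad\text{on }\{|\theta|\le\rho+1\}.$$

Within distance $\xi^{1/4}$ of $\bar\theta_t$, such a field satisfies

$$\|\nabla U\|\le\beta_t:=\|\nabla^2\mu(\bar\theta_t)\|+4\xi^{1/4}\le2,\qquad\text{and}\qquad\exp\int_0^T\beta_t\,\mathrm dt\lessapprox1.$$

For a continuous path $g$ with $|g_t|\le\xi$, let $x^{U,g}$ solve $\dot x=U(x+g_t)$ with $x_0=0$. Grönwall's inequality gives, for $t\le T$,

$$|x^{U,g}_t-\bar\theta_t|\lessapprox\xi,\qquad|x_t^{U,g}-x_t^{U,g'}|\lessapprox\int_0^T|g_u-g'_u|\,\mathrm du.\tag{P.1}$$

## A.2 Proofs of Section 3

We treat the pull of the heaviest samples as an external control. The next lemma holds for all controls at once, so it applies to the data-dependent one. Let $\mathcal C$ be the set of continuous paths $C:[0,T]\to\mathbb R^n$ with monotone coordinates and

$$C(0)=0,\qquad\|C(T)\|_1\le d^{-0.9},\qquad\|C(T)\|_\infty\le L^2/d.$$

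On the event of Lemma A.2(a), $|YC(t)|\le2d^{-0.4}\le\xi$.

**Lemma A.4.** *Let $V,V^{(1)},\dots,V^{(n)}$ be random fields, where $V^{(j)}$ is a function of the samples other than $j$. Suppose that w.h.p. all of them are accurate and $|V-V^{(j)}|\le\xi/\sqrt d$ on $\{|\theta|\le\rho+1\}$. Then w.h.p.*

$$|y_j\cdot(x_t^{V,YC}-\bar\theta_t)|\lessapprox\xi\qquad\text{for all }j\in[n],\ t\le T,\ C\in\mathcal C.$$

*Proof.* Put $g=YC$, $g'=g-C_jy_j$, $x=x^{V,g}$ and $x'=x^{V^{(j)},g'}$. Then

$$\dot x-\dot x'=[V(x+g)-V(x'+g)]+[V(x'+g)-V(x'+g')]+(V-V^{(j)})(x'+g').$$

By (P.1), all arguments are within $\nu^{o(1)}\xi$ of $\bar\theta_t$. The first bracket is therefore at most $\beta_t|x-x'|$. In the same neighborhood, Lemmas A.1 and A.2(b) give

$$|(\nabla V)y_j|\le K\sqrt L+\nu^{o(1)}\xi\sqrt d\lessapprox\xi\sqrt d.$$

Since $|C_j|\le L^2/d$, the second bracket is $\lessapprox\xi/\sqrt d$, as is the last term. Grönwall's inequality yields $|x-x'|\lessapprox\xi/\sqrt d$, and so $|y_j\cdot(x-x')|\lessapprox\xi$.

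Now fix $j$ and $t$. Condition on the other samples, on the event that $V^{(j)}$ is accurate and $\max_{i\ne j}|y_i|\le2\sqrt d$. Then $Z_C=y_j\cdot(x'_t-\bar\theta_t)$ is a centered Gaussian process on $\mathcal C$ with variances $\lessapprox\xi^2$. Let $B$ be a Brownian motion in $\mathbb R^d$. By (P.1) and Cauchy–Schwarz, for some $\Gamma\lessapprox1$ the increments of $Z$ are dominated by those of

$$Z'_C=\Gamma\int_0^Tg'_u\cdot\mathrm dB_u=\Gamma\sum_{i\ne j}\int_0^Ty_i\cdot(B_T-B_u)\,\mathrm dC_i(u).$$

The coordinates of $C$ are monotone, so

$$\mathbb E\sup_CZ'_C\le2\Gamma d^{-0.9}\,\mathbb E\max_{i\ne j,\,u\le T}|y_i\cdot B_u|\lessapprox d^{-0.4}.$$

Sudakov–Fernique and Gaussian concentration give $\sup_C|Z_C|\lessapprox\xi$ with conditional probability at least $1-n^{-4}$. Take a union bound over $j$ and a time grid of mesh $1/n$. Between grid points, $y_j\cdot(x_t-\bar\theta_t)$ changes by at most $6\sqrt d/n\le\xi$. ∎

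**Lemma A.5.** *W.h.p., $|\mu(\bar\theta_t+Yz)-\mu(\bar\theta_t)|\le2d^{-0.05}$ for all $t\le T$ and all $z$ with $\|z\|_1\le d^{-0.4}$.*

*Proof.* Round the coordinates of $z$ towards zero to multiples of $d^{-0.7}$. By Lemma A.2(a), the remainder $z'$ satisfies

$$|Yz'|^2\le d\|z'\|_\infty\|z'\|_1+K\sqrt{dL}\,\|z'\|_1^2\le2d^{-0.1}.$$

There are at most $(2n+1)^{d^{0.3}}$ rounded vectors. For each of them, $Yz\sim\mathcal N(0,|z|^2I_d)$. By the heat equation and $|\operatorname{tr}\nabla^2\mu|\le\sqrt{2d}$, the mean of $\mu(\bar\theta_t+Yz)$ is within $d^{-0.3}$ of $\mu(\bar\theta_t)$. Since $\mu$ is 1-Lipschitz, a deviation of $d^{-0.1}$ from this mean has probability at most $2e^{-d^{0.6}/2}$. Take a union bound over the rounded vectors and a time grid of mesh $1/n$. ∎

*Proof of Theorems 3.1 and 3.2.* Let $q=\sqrt{\log d/L}\ge\kappa^{-1/2}$, so that $R_{\rm IS}=(1-q)\sqrt{2L}$ and $D=(1-q^2)L$. Decreasing $\epsilon$, we may assume $\epsilon\le1/(80\kappa)$ and, in part (ii), $R\ge(1+2\epsilon)R_{\rm IS}$. Take $\rho=R$ in part (i) and $\rho=(1+\epsilon)R_{\rm IS}$ in part (ii). Put $a=\epsilon/(8\sqrt\kappa)$ and $M=\nu^{1-a}$.

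**Step 1: weights along the ideal flow.** Apply Lemma A.2(c) with radius at most $(1+\eta_1)R_{\rm IS}$, level $x=\nu^{1+\eta_2}$ and $\alpha=1/(1-q)=o(L)$. The count is at most

$$n^{q(2\eta_1+\eta_1^2)-(1+q)\eta_2+o(1)}.$$

The choices $(\eta_1,\eta_2)=(-\epsilon,-2a)$, $(\epsilon,-2a)$ and $(\epsilon,3\epsilon)$ show that, w.h.p. on $[0,T]$:

- (W1) all $\bar\omega_i<\nu^{1-2a}$ until the ideal flow reaches radius $(1-\epsilon)R_{\rm IS}$;
- (W2) the set $S=\{i:\max_{t\le T}\bar\omega_i\ge\nu^{1-2a}\}$ has size at most $n^{4\epsilon}\le d^{0.05}$;
- (W3) all $\bar\omega_i\le\nu^{1+3\epsilon}$.

In part (ii) we also have:

- (W4) some $i$ has $r_i\ge\gamma$ and $\bar\omega_i\ge\nu^{1+2a}$ throughout $[T-1/L,T]$.

Indeed, the number of indices with $r_i\ge\gamma$ and $y_i\cdot\bar\theta_T\ge\rho\sqrt{2L-2\log L}$ is binomial with mean at least $c\sqrt L$. Each of them has

$$\bar\ell_i(T)\ge\rho\sqrt{2L}-\rho^2/2-K\log L\ge(1+\epsilon q/2)D-K\log L.$$

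Since $\epsilon q/2\ge4a$ and $T\ge\rho\ge1/L$, Lemma A.2(b) gives (W4).

**Step 2: splitting the gradient.** Let $\varphi(\ell)=\int_{-\infty}^\ell e^u\chi(u-\log M)\,\mathrm du$. We have $\rho^2/2\le(1-q/2)D$, so $\rho^2/2+aD\le\log M$ and Lemma A.3 applies.

In case (IS), let $V=\nabla F$. In case (SN), let $F_1$ and $F_0$ be the functions $F$ for the rewards $r_i$ and $1-r_i$, and let $V=F_0\nabla F_1-F_1\nabla F_0$. Define $V^{(j)}$ by deleting the $j$-th summand. The deletion changes a $k$-th derivative of $F$ by at most $K\nu^{-a}d^{k/2-1}$, for $k\le2$. Hence the hypotheses of Lemma A.4 hold for a sufficiently small $b<a$.

Both flows have the form $\dot\theta=\frac1n\sum_ib_i\omega_i(y_i-\theta)$. In case (IS), $b_i=r_i$. In case (SN), $b_i=N_0$ if $r_i=1$, and $b_i=-N_1$ otherwise. Define

$$E_i=\tfrac1n\omega_i\big(1-\chi(\ell_i-\log M)\big),\qquad C_i(t)=\int_0^tb_iE_i\,\mathrm du.$$

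Each $C_i$ is monotone. While $|\theta|\le\rho+1$,

$$\dot\theta=V(\theta)+Y\dot C+w,\qquad|w|\le K\sqrt L\,\|\dot C\|_1.\tag{P.2}$$

In case (IS), $w=-\theta\sum_i\dot C_i$. In case (SN), $w$ also contains $(N_0-F_0)\nabla F_1-(N_1-F_1)\nabla F_0$. This obeys the same bound, because $|b_i|\ge\min\{F_0,F_1\}\ge\gamma/2$ and therefore

$$0\le N_k-F_k\le\sum_iE_i\le\frac2\gamma\|\dot C\|_1.\tag{P.3}$$

**Step 3: the weight equation.** Let $\tau$ be the first time at which $t=T$, or $\|C\|_\infty=L^2/d$, or $|\theta|=\rho+1$, or $\omega_i=M$ for some $i\notin S$. Up to $\tau$, the path $C$ is supported on $S$. Frozen after $\tau$, it belongs to $\mathcal C$ by (W2).

Put $g_t=YC(t)+\int_0^{t\wedge\tau}w$. By (P.2), $\theta=x^{V,g}+g$ on $[0,\tau]$, and $|g-YC|\lessapprox d^{-0.9}$. By (P.1), also $|x^{V,g}-x^{V,YC}|\lessapprox d^{-0.9}$. Moreover, $y_i\cdot YC=dC_i+O(\sqrt L\,d^{-0.4})$. Combining these bounds with (P.1) and Lemma A.4 gives, for all $i$ and $t\le\tau$,

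$$|\theta_t-\bar\theta_t|\lessapprox\xi,\qquad|\ell_i-\bar\ell_i-dC_i|\lessapprox\xi.\tag{P.4}$$

This rules out the last two stopping conditions.

As long as no weight has reached $M$, we have $C=0$ and $\omega_i\le2\bar\omega_i$. By (W1), this persists until the ideal flow reaches radius $(1-\epsilon)R_{\rm IS}$. This proves part (i) and the lower bound on $\tau$. From now on we are in part (ii).

Let $p_i=\frac dn\int_0^tb_i\omega_i$. We have $\int_0^\tau|b_i|\lessapprox1$, by (P.3) in case (SN). Hence $|p_i-dC_i|\lessapprox dM/n\le\xi$. By (P.4), the function $\widetilde\omega_i:=\omega_ie^{-p_i}$ satisfies $|\widetilde\omega_i/\bar\omega_i-1|\lessapprox\xi$. The derivative of $e^{-p_i}$ is $-\frac dnb_i\widetilde\omega_i$, so

$$e^{-p_i(t)}=1-\frac dn\int_0^tb_i\widetilde\omega_i\,\mathrm du.\tag{P.5}$$

This is Equation (1). In case (IS), (W2) and (W3) give

$$|\nabla\widehat\mu(\bar\theta_t)-V(\bar\theta_t)|\le3\sqrt d\,|S|\nu^{1+3\epsilon}/n\le3d^{-0.4},$$

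which proves the last claim of Theorem 3.2.

**Step 4: the pole.** Suppose $\tau=T$. For the index in (W4), the right side of (P.5) would be at most $1-\gamma\nu^{2a}/(4L)<0$, which is impossible. So $\tau<T$, and $d|C_j(\tau)|=L^2$ for some $j\in S$.

If $r_i\le0$, then (P.5) and (W3) give $-L\le p_i\le0$ and $\omega_i\le n^2$. Therefore $r_j>0$ and $p_j(\tau)\ge L^2-1$, which completes the proof of Theorem 3.2.

By (P.5) and (W3), $r_j\ge1/n$. By Lemma A.2(b), it follows that $r_j\omega_j(\tau)\ge e^{L^2/2}$. The stated bounds on the estimated value thus hold at $\tau$. They persist afterwards, because the estimate is nondecreasing along its own flow.

**Step 5: leaving the trust region.** By (P.4), the flow stays inside the ball of radius $R$ up to $\tau$. After $\tau$, divide its speed by the positive smooth function $\frac1n\sum_{r_k>0}b_k\omega_k$, and call the new time $u$. Then

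$$\frac{\mathrm d\theta}{\mathrm du}=\sum_i\pi_i(y_i-\theta),\qquad\pi_i=\frac{b_i\omega_i}{\sum_{r_k>0}b_k\omega_k}.$$

We have $\|\pi\|_1\le2$, because $\sum_ib_i\omega_i$ is positive in case (IS) and zero in case (SN). While $|\theta|\le R$, Lemma A.2(a) therefore gives

$$\frac{\mathrm d\ell_i}{\mathrm du}=d\,\pi_i+O(\sqrt{dL}).$$

Let $A$ be the sum of $r_i\omega_i$ over the indices in $S$ with $r_i>0$, and let $A'$ be the same sum outside $S$. For all these indices, $\pi_i=r_i\omega_i/(A+A')$. Initially $A\ge1$ and $A'<A/d$. As long as $A'\le A/d$, Cauchy–Schwarz gives

$$\frac{\mathrm d\log A}{\mathrm du}\ge\frac d{2|S|}-K\sqrt{dL}\ge\frac{d^{0.95}}3,\qquad\text{while}\qquad\frac{\mathrm dA'}{\mathrm du}\le K\sqrt{dL}\,A'.$$

So $A'/A$ does not increase, and the condition persists. Inside the ball, $\log A\le L+2R\sqrt d$. The flow must therefore exit within $u$-time $d^{-0.4}/2$. It follows that

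$$\widehat\theta=\theta_\tau+Yz+O(Rd^{-0.4}),\qquad\|z\|_1\le d^{-0.4}.$$

Lemma A.5 and (P.4) now give $|\mu(\widehat\theta)-\mu(\bar\theta_\tau)|\le\nu^{-c}$. ∎

## A.3 Proofs of Section 4

*Proof of Theorem 4.1.* Take $\rho=R$, $a=\epsilon^2/20$ and $M=\nu^{1-a}$.

**Step 1: splitting the gradient.** Let

$$\phi(\ell)=\big((1-\lambda)e^{s\ell}+\lambda\big)^{1/s},\qquad\vartheta(\ell)=\frac{\lambda}{(1-\lambda)e^{s\ell}+\lambda}.$$

Direct computation gives

$$\phi=e^\ell\Big(\frac{1-\vartheta}{1-\lambda}\Big)^{1/|s|},\qquad\phi'=\phi\,(1-\vartheta),\qquad\vartheta'=|s|\,\vartheta(1-\vartheta).$$

The hypothesis gives $\lambda\le\nu^{-\epsilon|s|}$. It also gives $\vartheta\le2\nu^{-(\epsilon-a)|s|}$ for $\ell\le R^2/2+aD$, and $R^2/2+aD\le\log M$. Hence Lemma A.3 applies to $\varphi(\ell)=\int_{-\infty}^\ell\phi'(u)\chi(u-\log M)\,\mathrm du$. The field $V=\nabla F$ is then accurate w.h.p., for a sufficiently small $b\le a$. The flow is

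$$\dot\theta=V(\theta)+\sum_i\dot C_i(y_i-\theta),\qquad\dot C_i=\frac{r_i}n\phi'(\ell_i)\big(1-\chi(\ell_i-\log M)\big),$$

where $C(0)=0$ and each $C_i$ is monotone. With $\Delta=\theta-\bar\theta$, Taylor's formula gives, while $|\Delta|\le1$,

$$\Delta_t=YC(t)+\int_0^t\nabla^2\mu(\bar\theta_u)\Delta_u\,\mathrm du+\int_0^tw_u\,\mathrm du,\qquad|w|\le\xi+2|\Delta|^2+(R+1)\|\dot C\|_1.\tag{P.6}$$

Let $S=\{i:\max_{t\le T}\bar\omega_i\ge M/e^2\}$ and $m=\lceil\xi d\rceil$. Lemma A.2(c) with $\alpha=1+\epsilon/2$ gives $|S|\lessapprox d\nu^{2a-\epsilon^2/4}=d\nu^{-3a}$, so $|S|\le m$.

Let $W_t$ be the set of indices whose uncorrected weight $\omega_i$ has reached $M$ by time $t$. Let $\tau$ be the first time at which $t=T$, or $|\Delta_t|=\xi^{1/4}$, or $|W_t\setminus S|\ge m$. On $[0,\tau]$, the path $C$ is supported on $W=\bigcup_{t<\tau}W_t$, and $|W|\le2m$. We rule out the last two stopping conditions in turn.

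**Step 2: the displacements stay small.** Put $\Delta^*=\max_{t\le\tau}|\Delta_t|$ and $\zeta=\sqrt d\,|C(\tau)|$. Then $\|C(\tau)\|_1\le2\sqrt\xi\,\zeta$. Lemma A.2(a) and (P.6) give

$$\zeta/2\le|YC(\tau)|\le\nu^{o(1)}(\Delta^*+\xi)+2(R+1)\sqrt\xi\,\zeta.$$

Consequently $\zeta\lessapprox\Delta^*+\xi$.

For a bound in the other direction, use the identity

$$\Delta\cdot(y_i-\theta)=\ell_i-\bar\ell_i-|\Delta|^2/2.\tag{P.7}$$

Recall that $|\bar\ell_i|\le KL$, and that $\ell_i\ge0$ whenever $\dot C_i\ne0$. If $\dot C_i<0$, it follows that $\dot C_i\,\Delta\cdot(y_i-\theta)\le(KL+1)|\dot C_i|$.

The case $\dot C_i>0$ arises only when $\lambda>0$. Then $\phi'(\ell)\le\lambda^{1/s-1}e^{s\ell}$. Since $\log(1/\lambda)\lessapprox1$, there is $\Lambda\lessapprox1$ such that $(\ell+KL)\phi'(\ell)\le1/n$ for all $\ell\ge\Lambda$. Therefore $\dot C_i\,\Delta\cdot(y_i-\theta)\le(\Lambda+KL)\dot C_i+n^{-2}$. This is the only place where the cap on the weights is used.

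Summing over $i$,

$$\frac12\frac{\mathrm d}{\mathrm dt}|\Delta|^2\le\beta_t|\Delta|^2+\xi|\Delta|+\nu^{o(1)}\|\dot C\|_1+\frac1n.$$

Grönwall's inequality gives $(\Delta^*)^2\lessapprox\sqrt\xi\,(\Delta^*+\xi)+1/n$. Hence

$$\Delta^*\lessapprox\sqrt\xi,\qquad\zeta\lessapprox\sqrt\xi,\qquad\int_0^\tau|w|\lessapprox\xi.\tag{P.8}$$

In particular, $|\Delta_\tau|<\xi^{1/4}$.

**Step 3: there is no chain reaction.** Suppose that $W_\tau\setminus S$ contains $m$ indices. Relabel them as $J=\{1,\dots,m\}$, ordered by the times $t_1\le\dots\le t_m$ at which their weights first reach $M$. Then $C_j(t_j)=0$ and $\ell_j(t_j)-\bar\ell_j(t_j)\ge2$. By (P.7) and (P.8), $y_j\cdot\Delta_{t_j}\ge1$. Thus

$$m\le\sum_{j\in J}y_j\cdot\Delta_{t_j}.\tag{P.9}$$

Insert (P.6) in the right side. The Hessian term contributes $\lessapprox m\sqrt\xi$, by Lemma A.2(b). Lemma A.2(a) gives $\sum_{j\in J}|y_j\cdot w|\le2\sqrt{md}\,|w|$, so the term in $w$ contributes $\lessapprox\sqrt{md}\,\xi\le m\sqrt\xi$.

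For the remaining term, let $G=Y_{W\cup J}^\top Y_{W\cup J}-dI$, so that $\|G\|\le K\sqrt{dmL}$. Since $C_j(t_j)=0$, this term equals $\sum_{j\in J}(GC(t_j))_j$. Write each interval $(0,j]$ as a disjoint union of dyadic integer intervals, at most one of each length. For such an interval $I=(k,k']$, put $C_I=C(t_{k'})-C(t_k)$, with $t_0=0$. Let $J_I$ be the set of $j$ whose decomposition uses $I$.

Among intervals of one length, the sets $J_I$ are disjoint. Also $\sum_I|C_I|^2\le|C(\tau)|^2$, because the coordinates of $C$ are monotone. By Cauchy–Schwarz, each length contributes

$$\sum_I\mathbf 1_{J_I}^\top GC_I\le\|G\|\sqrt m\,|C(\tau)|\le Km\sqrt L\,\zeta\lessapprox m\sqrt\xi.$$

There are at most $1+\log_2m$ lengths. So (P.9) gives $m\lessapprox m\sqrt\xi$, a contradiction. Therefore $\tau=T$, and (P.8) proves the theorem. ∎

## A.4 Proofs of Section 5

*Proof of Theorem 5.1.* Let $h:\mathbb R\to[0,1]$ be smooth and nondecreasing, with bounded derivatives, and positive exactly on $(1/(1+\epsilon),\infty)$. Set

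$$H(x)=\tfrac12+\tfrac18\tanh x_1+\tfrac18h(x_1)\tanh x_2.$$

For a unit vector $v\perp e_1$, take binary rewards with mean $f_v(y)=H(e_1\cdot y/R,\ v\cdot y/R)$. Then

$$\mu(\theta)=H_R(e_1\cdot\theta/R,\ v\cdot\theta/R),\qquad H_R=\mathbb E[H(\cdot+Z/R)],\quad Z\sim\mathcal N(0,I_2).$$

Since $R\to\infty$, we have $H_R\to H$ and $\nabla H_R\to\nabla H$ uniformly.

After rescaling space by $R$ and time by $R^2$, the ideal flow converges to the gradient flow of $H$ started at the origin. That flow has $\dot x_1>0$ and $\dot x_2\ge0$, with $\dot x_2>0$ once $x_1>1/(1+\epsilon)$. It therefore crosses the unit circle transversally, in finite time, at a point $x^*$ with $x_2^*>0$. Hence $T(R)=O(R^2)$ and $v\cdot\bar\theta_{T(R)}/R\to x_2^*$. Since $\|\nabla^2\mu\|\le K/R^2$, the problem is regular up to $R$. Moreover, $\partial_2H(1,0)>0$ implies

$$\eta_0:=\max_{|x|\le1}H(x)-H(1,0)>0.$$

Now draw $v$ uniformly at random. Only the $N$ samples with $e_1\cdot y_i>R/(1+\epsilon)\ge R_*$ have rewards whose law depends on $v$, and $\mathbb EN\le d/R_*=o(d)$. Condition on all the $y_i$, on the other rewards and on the randomness of the rule. These are jointly independent of $v$, and they confine $\widehat\theta$ to a set of at most $2^N$ points. Let $\eta=\min\{x_2^*/2,\eta_0\}$. The spherical cap bound shows that the conditional probability of $|v\cdot\widehat\theta|>\eta R$ is at most

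$$2^{N+1}e^{-(d-1)\eta^2/2},$$

which tends to zero in probability.

So there is a deterministic $v=v_n$ for which $|v\cdot\widehat\theta|\le\eta R$ w.h.p. On this event,

$$|\widehat\theta-\bar\theta_{T(R)}|\ge(x_2^*/2-o(1))R\qquad\text{and}\qquad\mu(\widehat\theta)\le H(1,0)+\eta_0/8+o(1).$$

Since $\max_{|\theta|\le R}\mu(\theta)\to H(1,0)+\eta_0$, both claims follow. ∎
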